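\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{One stationary distribution generically identifies a Markov-modulated infinite-server queue with state-dependent phase-type service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider an infinite-server queue whose arrival rate, service requirement distribution and work rate are governed by a hidden irreducible Markov chain with finitely many, and at least two, states. Each state has its own requirement distribution with a rational Laplace transform, for instance a phase-type distribution. Large deviations principles for such queues can lose nearly all information about the environment. We prove that the stationary distribution of the total number of jobs generically retains all of it. For every transition graph and all orders of the requirement distributions, and for all parameter values outside an algebraic hypersurface, finitely many factorial moments determine the number of states, the generator, the arrival rates, the work rates and the requirement distributions. Uniqueness holds up to units and labels, among all such systems with no more parameters. The proof continues the moments to complex parameters and compares their poles.
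\end{abstract}

\section{Introduction}
\label{sec:intro}
The stationary number of jobs in an M/G/$\infty$ queue is a Poisson random variable, so its distribution reveals a single number about the system. In a random environment it becomes a mixture of Poisson random variables. This mixture is hard to compute and is mostly studied through limit theorems, which again forget a great deal. Jansen, Mandjes, De Turck and Wittevrongel \cite{JMDW} proved a large deviations principle (LDP) for the transient number of jobs in a general environment, and they observed that very different environments can produce the same rate function. For an unscaled irreducible finite Markov chain, their rate function does not involve the generator at all.

One may ask whether this information is lost in the limit or already by the queue. The question matters whenever the data are isolated counts, so that nothing is known about the dynamics. We show that, for generic parameters, the distribution of one such count determines the whole system.

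\emph{Model.} We use the model of \cite{JMDW} with a finite Markov background process and more general service requirements. In background state $i$, jobs arrive at rate $\lambda_i$ and every server works at rate $\mu_i$. A job that arrives in state $i$ has a service requirement with tail function $\overline F_i$, whose Laplace transform is rational. The background process has $d\geq2$ states and is not observed. All we know is the distribution of the stationary total number of jobs $M$.

\emph{Main result.} Fix the transition graph and the order of each $\overline F_i$, and specify whether the work rate is modulated. Theorem~\ref{thm:main} states that, for parameters outside an algebraic hypersurface, no other system with at most as many parameters has the same distribution of $M$. Here systems are identified when they differ only in the labels of the states and the units of time and work. Finitely many factorial moments suffice, and every label-invariant rational function of the normalized parameters is a rational function of these moments. Moreover, two different systems that both have algebraically independent parameters never give the same distribution, whatever their sizes.

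The parameters of different states vary independently in this statement. It covers the model of \cite{JMDW} and the so-called Model~II, in which the work rate is constant. It makes no claim about a true system in which all states share one requirement distribution, as in Model~I.

\emph{Literature.} Recursions for the factorial moments go back to O'Cinneide and Purdue \cite{OP}. The representation of $M$ as a Poisson variable with a random parameter is due to D'Auria \cite{Dauria}; it was extended to simultaneous modulation of requirements and work rates in \cite{JMDW}. The exact tail asymptotics in \cite{BDM} show that some transition rates reappear in the prefactor of overflow probabilities.

Work on the inverse problem usually relies on dependence in time. Goldenshluger \cite{Gold} recovers the service time distribution of an M/G/$\infty$ queue from the covariance function. Gupta, Mandjes, Ravner and Wang \cite{GMRW} recover the routing of a network from cross moments at two times, and \cite{GKMS} estimates a Markov-modulated population process from a time series. Ryd\'en \cite{Ryden} characterizes when two Markov-modulated Poisson processes have the same law as processes. Closest in spirit to our question are \cite{KL} and \cite{Pem}, which study what the Donsker--Varadhan functional or the occupation law reveals about a finite chain. There the individual states are visible. The notion of generic identifiability and the algebraic view of moments are taken from statistics; see \cite{AMR,AFS}.

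\emph{Contributions.} We recover a hidden chain of arbitrary size, together with the work rates and the requirement distributions, from the law of a single integer-valued random variable. We are not aware of an earlier result that does this. In particular, generic modulation destroys the insensitivity of the infinite-server queue completely within a given order, and the count at one instant detects the direction of time in the environment.

The moment equations are too complicated to solve directly. Instead we regard the moments as rational functions of complex parameters. They have poles where a sum of service exponents equals an eigenvalue of the background process. These poles lie outside the physical parameter range, but an algebraic correspondence that preserves the moments has to preserve them. There are enough of them to force the correspondence to be a relabeling.

\emph{Organization.} Section~\ref{sec:model} sets up the model and the moments. Section~\ref{sec:main} introduces resonances and proves the theorem. Section~\ref{sec:ex1} gives applications, and Section~\ref{sec:ex2} shows what cannot be identified. Section~\ref{sec:disc} lists open questions. The appendices treat the stationary number of jobs (Section~\ref{app:moments}), generators with independent entries (Section~\ref{app:free}) and maps that preserve lines (Section~\ref{app:lines}).

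\section{Model and problem description}
\label{sec:model}
Let $(J(t))_{t\in\mathbb R}$ be a stationary irreducible Markov chain on $\{1,\dots,d\}$, where $d\geq2$. It has generator $Q=(q_{ij})$ and stationary distribution $\pi$, and we write $q_i=-q_{ii}$. Given $J$, jobs arrive according to a Poisson process with intensity $\lambda_{J(t)}>0$. A job arriving at time $t$ draws an independent, strictly positive requirement with tail function $\overline F_{J(t)}$. At each later time $t'$ it is served at rate $\mu_{J(t')}>0$, until its requirement is exhausted. Let $M$ be the number of jobs present at time $0$.

We assume that
\begin{align}
\int_0^\infty e^{-sw}\,\overline F_i(w)\,\dd w=\frac{s^{p_i-1}+\cdots}{s^{p_i}+\cdots}
\label{eq:transform}
\end{align}
is a quotient of coprime monic polynomials, with all poles in the open left half-plane. We call $p_i\geq1$ the order of $\overline F_i$. The quotient has $2p_i-1$ free coefficients. Every phase-type distribution without an atom at $0$ is of this form, and $p_i=1$ gives the exponential requirements of \cite{JMDW}. We put $L=p_1+\dots+p_d$, so $L\geq2$.

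The distribution of $M$ does not change when we multiply $(Q,\lambda,\mu)$ by a constant, or when we multiply the work rates and all requirements by a constant. We fix these two units by imposing
\begin{align}
\sum_{i=1}^d\mu_i=d,\qquad \sum_{i=1}^d q_i/\mu_i=1.
\label{eq:units}
\end{align}

The \emph{type} of a system is $\tau=(\mathcal G,p,\epsilon)$. Here $\mathcal G$ is the strongly connected graph of possible transitions, with $|\mathcal G|$ edges, and $p=(p_1,\dots,p_d)$. We set $\epsilon=1$ if the work rate is constant and $\epsilon=0$ if it is modulated. A system of type $\tau$ is described by a vector $\theta$ that lists all transition rates but one, the arrival rates, the coefficients in \eqref{eq:transform} and, if $\epsilon=0$, all work rates but one. Its \emph{number of parameters} is therefore
\begin{align*}
D(\tau)=|\mathcal G|-1+2L+(1-\epsilon)(d-1).
\end{align*}
Let $\Theta_\tau\subset\mathbb R^{D(\tau)}$ be the set of vectors for which all transition, arrival and work rates are positive and the denominators in \eqref{eq:transform} have their roots in the open left half-plane. This set is open and semialgebraic. We do not require here that $\overline F_i$ is monotone, since the proofs do not use it. The actual queues fill a subset of $\Theta_\tau$ with nonempty interior, as mixtures of exponential distributions show.

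We call $\theta\in\Theta_\tau$ \emph{generic} if its coordinates are algebraically independent over $\Q$. Lebesgue-almost every $\theta$ is generic.

To describe the moments, define
\begin{align}
\alpha=\pi,\qquad A_{ij}=\frac{\pi_jq_{ji}}{\pi_i\mu_i},\qquad g_i(w)=\frac{\lambda_i}{\mu_i}\,\overline F_i(w).
\label{eq:reduced}
\end{align}
The matrix $A$ generates the background process run backwards, with work as its clock. Let $Y$ be a Markov chain with generator $A$ and initial distribution $\alpha$. By Lemma~\ref{lem:moments}, $M$ is a Poisson variable with random parameter
\begin{align}
\phi=\int_0^\infty g_{Y(w)}(w)\,\dd w.
\label{eq:phi}
\end{align}
The same lemma shows that the normalized factorial moments $c_k=\mathbb E\binom Mk$ are rational functions of $\theta$ over $\Q$, defined on all of $\Theta_\tau$. Our problem is to recover $\tau$ and $\theta$ from $c_1,c_2,\dots$

Suppose that $\theta$ is generic. Then the poles in \eqref{eq:transform} are simple. We number them by $l=1,\dots,L$, call $l$ a \emph{phase}, and write $j(l)$ for the state to which it belongs. Thus
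\begin{align*}
g_i(w)=\sum_{l\,:\,j(l)=i}r_le^{-\kappa_lw}
\end{align*}
with complex $r_l$ and $\kappa_l$. The entries of $x=(\alpha,A,r,\kappa)$ are algebraic over $\Q(\theta)$. Conversely, $\theta$ is a rational function of $x$. Indeed, if $\varpi$ is the row vector with $\varpi A=0$ and $\varpi\one=1$, then
\begin{align}
\mu_i\propto\frac{\varpi_i}{\alpha_i},\qquad q_{ij}=\frac{\alpha_j\mu_jA_{ji}}{\alpha_i},\qquad \lambda_i=\mu_ig_i(0),\qquad \overline F_i=\frac{g_i}{g_i(0)}.
\label{eq:back}
\end{align}

We write $e_1,e_2,\dots$ for unit vectors and $\N=\{0,1,\dots\}$. For $m\in\N^L$ let $|m|=\sum_lm_l$ and $r^m=\prod_lr_l^{m_l}$. Put $E_l=e_{j(l)}e_{j(l)}^{\top}$ and $R(\zeta)=(\zeta-A)^{-1}$. Define $u_0=\one$ and, for $m\neq0$,
\begin{align}
y_m=\sum_{l\,:\,m_l>0}E_lu_{m-e_l},\qquad u_m=R(m\cdot\kappa)\,y_m.
\label{eq:recursion}
\end{align}
Lemma~\ref{lem:moments} gives
\begin{align}
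c_k=\sum_{|m|=k}r^m\,\alpha u_m.
\label{eq:ck}
\end{align}

We will need these formulas outside the physical range. A \emph{tuple} of type $\tau$ is any complex $x=(\alpha,A,r,\kappa)$ such that the off-diagonal entries of $A$ vanish outside the reversed graph of $\mathcal G$, and such that $A\one=0$, $\operatorname{tr}A=-1$, $\alpha\one=1$ and, if $\epsilon=1$, $\alpha A=0$. It is \emph{generic} if $\Q(x)$ has the largest possible transcendence degree, which is $D(\tau)$. The moments of a generic tuple are defined by \eqref{eq:ck}. A generic $\theta$ yields a generic tuple.

\section{An identification theorem}
\label{sec:main}
We first locate the poles of the moments. We then compare the poles for two generic tuples with equal moments, and finally deduce the theorem.

The right-hand side of \eqref{eq:ck} is unchanged when $(A,r,\kappa)$ is multiplied by a nonzero constant, so we may temporarily drop the condition on the trace. Call $A$ \emph{free} if it has zero row sums and its entries on the edges of its graph are algebraically independent over $\Q$. Let $\chi(\zeta)=\det(\zeta-A)$, with derivative $\dot\chi$. Let $\chi_j(\zeta)$ be the minor of $\zeta-A$ obtained by deleting row and column $j$. Primes are reserved for a second system.

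Lemma~\ref{lem:free} shows that a free matrix has the following properties.
\begin{enumerate}
\item[(A1)] Its eigenvalues are $0$ and $d-1$ algebraically independent numbers.
\item[(A2)] $\chi_j(\vartheta a)\neq0$ for every state $j$, eigenvalue $a$ and $\vartheta\in\Q$.
\item[(A3)] $P_a(j,j)\neq\varpi_j$ for every state $j$ and eigenvalue $a\neq0$.
\end{enumerate}
Here $P_a$ is the spectral projection, so that $R(\zeta)=\sum_aP_a/(\zeta-a)$ and $P_0=\one\varpi$. It has rank one and its diagonal entries $\chi_j(a)/\dot\chi(a)$ are nonzero. Hence all its entries are nonzero.

For an eigenvalue $a\neq0$ define the row vector
\begin{align*}
\beta_a=\alpha P_a\quad\text{if }\epsilon=0,\qquad\qquad
\beta_a=\sum_{l=1}^L\frac{r_l}{a+\kappa_l}\,\varpi E_lP_a\quad\text{if }\epsilon=1.
\end{align*}
It is a left eigenvector of $A$ multiplied by a nonzero linear form in $\alpha$ or in $r$, respectively. Whenever the $\beta_a$ are nonzero, we have
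\begin{align}
A_{ij}=\sum_{a\neq0}a\,\frac{\chi_i(a)}{\dot\chi(a)}\,\frac{\beta_a(j)}{\beta_a(i)},\qquad
\alpha=\varpi+(1-\epsilon)\sum_{a\neq0}\beta_a.
\label{eq:rebuild}
\end{align}

\begin{definition}
For $m\in\N^L\setminus\{0\}$ and an eigenvalue $a$ of $A$, the hyperplane $H_{m,a}=\{\kappa\in\C^L: m\cdot\kappa=a\}$ is called a \emph{resonance}.
\end{definition}

By \eqref{eq:recursion}, all poles of the moments lie on resonances. The next lemma shows that every resonance with $a\neq0$ does produce a pole, and it identifies the first moment in which this happens.

\begin{lemma}
\label{lem:poles}
Fix a free matrix $A$, an eigenvalue $a\neq0$ and $m\in\N^L\setminus\{0\}$. Regard $\kappa$, $r$ and, if $\epsilon=0$, also $\alpha$ as variables. Then $c_k$ has no pole along $H_{m,a}$ for $k<|m|+\epsilon$. The restriction of $(m\cdot\kappa-a)\,c_{|m|+\epsilon}$ to $H_{m,a}$ equals $r^m\beta_ay_m$, and this function is not identically zero. For $m=ke_l$ it equals
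\begin{align}
r_l^k\,\beta_a(j(l))\prod_{h=1}^{k-1}\frac{\chi_{j(l)}(h\kappa_l)}{\chi(h\kappa_l)}.
\label{eq:pure}
\end{align}
\end{lemma}
\begin{proof}
By (A1), $H_{m,a}$ differs from $H_{n,b}$ whenever $(n,b)\neq(m,a)$. So $u_n$ has no pole along $H_{m,a}$ unless $n\geq m$ coordinatewise, and $(m\cdot\kappa-a)u_m$ restricts to $P_ay_m$. This gives the stated restriction for $\epsilon=0$. If $\epsilon=1$, then $\alpha=\varpi$ and $\alpha u_n=\varpi y_n/(n\cdot\kappa)$. A pole can then first occur for $n=m+e_l$, through the term $E_lu_m$ of $y_n$. Summing over $l$ gives $r^m\beta_ay_m$ again. Formula \eqref{eq:pure} follows from $R(\zeta)_{jj}=\chi_j(\zeta)/\chi(\zeta)$.

It remains to show that $P_ay_m$ does not vanish identically on $H_{m,a}$. We use induction on the number of nonzero coordinates of $m$. If $m=ke_l$, then $h\kappa_l=(h/k)a$ on $H_{m,a}$, and (A2) applies.

Otherwise, we may assume that $m=m_1e_1+\tilde m$ with $m_1>0$, $\tilde m_1=0$ and $\tilde m\neq0$. Write $j=j(1)$. By induction, we can choose $\kappa^0\in H_{\tilde m,a}$ with $\kappa^0_1=0$ that lies on no $H_{n,b}$ with $n\leq\tilde m$, $n\neq\tilde m$, and at which $P_ay_{\tilde m}\neq0$. Let $\kappa\to\kappa^0$ within $H_{m,a}$, with $\kappa_1\neq0$. For these $n$, including $n=0$, and for $0\leq h\leq m_1$, we claim that
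\begin{align}
\kappa_1^h\,u_{n+he_1}\to\frac{\varpi_j^h}{h!}\,u_n(\kappa^0).
\label{eq:lln}
\end{align}
For $n=0$ this follows by induction on $h$ from $\kappa_1R(h\kappa_1)\to\one\varpi/h$. For $n\neq0$ it follows by induction on $|n|+h$: the resolvent in \eqref{eq:recursion} converges, and the term with $l=1$ carries a spare factor $\kappa_1$.

For $n=\tilde m$ the resolvent is singular in the limit, because
\begin{align*}
(\tilde m+(h-1)e_1)\cdot\kappa=a-(m_1-h+1)\kappa_1.
\end{align*}
Together with \eqref{eq:lln}, this shows that $\kappa_1^hy_{\tilde m+he_1}$ has a limit $z_h$, where $z_0=y_{\tilde m}(\kappa^0)$ and
\begin{align*}
z_h=\frac{\varpi_j^h}{h!}\,z_0-\frac{E_1P_az_{h-1}}{m_1-h+1},\qquad 1\leq h\leq m_1.
\end{align*}
Since $P_aE_1P_a=P_a(j,j)P_a$, the binomial theorem gives
\begin{align*}
\lim\kappa_1^{m_1}P_ay_m=P_az_{m_1}=\frac{(\varpi_j-P_a(j,j))^{m_1}}{m_1!}\,P_az_0.
\end{align*}
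This is nonzero by (A3).
\end{proof}

We now compare two systems. Until the end of the proof of Proposition~\ref{pr:rigid} we make the following assumption.
\begin{enumerate}
\item[(H)] The tuples $x$ and $x'$ are generic, possibly of different types. They have the same moments $c_k$ for all $k$, and $\Q(x)$ and $\Q(x')$ have the same algebraic closure in $\C$.
\end{enumerate}
The relation between $x$ and $x'$ can be spread out over an algebraic variety, as follows. Multiply $(A,r,\kappa)$ and $(A',r',\kappa')$ by one number that is transcendental over $\Q(x)$, and keep the notation. Then $A$ and $A'$ are free and have equal traces. Let $t$ consist of the nonzero eigenvalues of $A$ and enough entries of $A$ to form a transcendence basis of the algebraic closure of $\Q(A)$. Put
\begin{align*}
X=(t,\kappa,r,\alpha_2,\dots,\alpha_d),
\end{align*}
where the $\alpha_i$ are omitted if $\epsilon=1$. Define $X'$ in the same way.

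Let $\mathcal B\subset\C$ be the $\overline\Q$-algebra generated by the following numbers, taken for both tuples: the entries of the tuple, the roots of $\chi$ and of all $\chi_j$, and the inverses of the differences of distinct eigenvalues and of all $\kappa_l$, $r_l$, $a+\kappa_l$ and $\beta_a(j)$. Both $X$ and $X'$ are transcendence bases of its field of fractions. Let $Z$ be the set of $\overline\Q$-algebra homomorphisms $\mathcal B\to\C$. This is an irreducible complex affine variety, on which the elements of $\mathcal B$ are regular functions. A rational identity over $\overline\Q$ holds on $Z$ if and only if it holds for the original numbers. In particular, the moments of the two tuples agree as rational functions on $Z$.

We use three standard facts \cite{Shaf}. First, after adjoining the inverse of one more element to $\mathcal B$, the variety $Z$ is a connected complex manifold on which both $X$ and $X'$ are local coordinates at every point. Partial derivatives of regular functions are then regular. Second, the joint image of algebraically independent regular functions contains the complement of an algebraic hypersurface. Third, for a regular map from a variety of dimension at most $n$ to $\C^L$, the fibres outside some hypersurface have dimension at most $n-L$.

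For $a\neq0$, let $S_{m,a}=\{m\cdot\kappa=a\}\subset Z$. By the second fact, this set is nonempty for all but finitely many $m$. In the coordinates $X$ it is locally a hyperplane, on which $t$ varies freely. The matrix $A$ is free at each point where $t$ has algebraically independent values, and such points are dense in $S_{m,a}$. Lemma~\ref{lem:poles} therefore shows that
\begin{align}
c_{|m|+\epsilon}\text{ is the first moment with a pole along any given component of }S_{m,a}.
\label{eq:first}
\end{align}
The same holds for the primed tuple.

\begin{lemma}
\label{lem:spectra}
Under \textup{(H)} we have $L=L'$, $d=d'$ and $\epsilon=\epsilon'$. The matrices $A$ and $A'$ have the same eigenvalues, and $\kappa=\kappa'$ after renumbering the phases.
\end{lemma}
\begin{proof}
Fix an eigenvalue $a\neq0$ of $A$. Some moment has a pole along each component of $S_{m,a}$. Since this moment can also be computed from $x'$, the component lies in $\{m'\cdot\kappa'=b'\}$ for some $m'\in\N^{L'}\setminus\{0\}$ and some eigenvalue $b'$ of $A'$. Applying \eqref{eq:first} to both tuples, we get
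\begin{align}
|m|+\epsilon=|m'|+\epsilon'\qquad\text{if }b'\neq0.
\label{eq:levels}
\end{align}
Whether or not $b'=0$, we see that $S_{m,a}$ is locally a hyperplane in the coordinates $X'$ as well.

Consider the submersion $\eta=\kappa/a\colon Z\to\C^L$, and let $\dd\eta$ and $\dd^2\eta$ be its derivatives in the coordinates $X'$. For $z\in Z$ and $\xi\in\C^L\setminus\{0\}$, consider the condition
\begin{align}
\xi\cdot\dd^2\eta(z)\text{ vanishes on the kernel of }\xi\cdot\dd\eta(z).
\label{eq:flat}
\end{align}
The kernel of a nonzero linear form $f$ is spanned by the vectors $f_ie_k-f_ke_i$. So \eqref{eq:flat} is a system of equations that are homogeneous polynomials in $\xi$, with coefficients regular on $Z$. These equations hold for $\xi=m$ and $z\in S_{m,a}$, because the level set $S_{m,a}=\{m\cdot\eta=1\}$ is locally a hyperplane.

The variety $\mathcal I=\{(z,\xi):\xi\cdot\eta(z)=1\}$ is isomorphic to $Z\times\C^{L-1}$ and hence irreducible. Suppose that one of the equations does not hold on all of $\mathcal I$. Then its zero set in $\mathcal I$ has dimension at most $\dim Z+L-2$, so its fibre over $\xi$ has dimension at most $\dim Z-2$ for $\xi$ outside a hypersurface. But for all but finitely many $m\in\N^L$, the fibre contains the set $S_{m,a}$ of dimension $\dim Z-1$. These $m$ lie in no hypersurface, which is a contradiction. Hence \eqref{eq:flat} holds on $\mathcal I$, and by homogeneity it holds for all $z$ and $\xi$.

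It follows that $\dd^2\eta(v,v)$ is a multiple of $\dd\eta(v)$ for every vector $v$. By Lemma~\ref{lem:lines}, there are affine functions $\rho\neq0$ and $\nu_1,\dots,\nu_L$ of $X'$ with $\nu_l=\rho\eta_l$. This holds first locally and then on all of $Z$, by the identity theorem. The $L+1$ functions $\rho,\nu_1,\dots,\nu_L$ are linearly independent, since $1,\eta_1,\dots,\eta_L$ are. As $m\cdot\nu-\rho$ vanishes on $S_{m,a}$, we obtain
\begin{align}
m\cdot\nu-\rho=\gamma_m\,(m'\cdot\kappa'-b'),\qquad\gamma_m\in\C\setminus\{0\},
\label{eq:proportional}
\end{align}
for all but finitely many $m$, where $m'$ and $b'$ depend on $m$.

Thus $\rho$ and the $\nu_l$ are linear combinations of the $\kappa'_l$ and the nonzero eigenvalues of $A'$. The coefficient of each such eigenvalue in $m\cdot\nu-\rho$ is an affine function of $m$. By \eqref{eq:proportional}, the product of the coefficients of two different eigenvalues is the zero polynomial. So at most one eigenvalue $a'$ occurs, and linear independence gives $L\leq L'$. By symmetry $L=L'$, and then exactly one eigenvalue $a'$ occurs.

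Let $-\gamma(m)$ be its coefficient. Where $\gamma(m)\neq0$, we have $b'=a'$ and $\gamma_m=\gamma(m)$. By \eqref{eq:levels}, the coefficients of $\kappa'$ in \eqref{eq:proportional} then add up to $\gamma(m)(|m|+\epsilon-\epsilon')$. This sum must be affine in $m$. Hence $\gamma$ is constant, and we may take $\gamma=1$.

Consequently, there are a matrix $\Pi$ and a vector $n$ such that
\begin{align*}
m'=\Pi m+n\in\N^L,\qquad |m'|=|m|+\epsilon-\epsilon',
\end{align*}
for all but finitely many $m\in\N^L$. Taking $m=ke_l$ with $k$ large shows that every column of $\Pi$ has nonnegative integer entries with sum $1$. The $\nu_l$ are linearly independent, so $\Pi$ is a permutation matrix. Since $L\geq2$, the same choices of $m$ give $n\geq0$. Hence $\epsilon-\epsilon'=|n|\geq0$. By symmetry $\epsilon=\epsilon'$, so $n=0$.

We have shown that $\Pi\kappa/a=\kappa'/a'$. Algebraic independence of the $\kappa_l$ implies that at most one permutation of $\kappa$ is proportional to $\kappa'$. So neither $\Pi$ nor the ratio $a'/a$ depends on $a$. This gives $d\leq d'$, and $d=d'$ by symmetry. Finally, the common ratio is $1$ because $\operatorname{tr}A=\operatorname{tr}A'\neq0$.
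\end{proof}

The locations of the poles have given us the exponents and the spectrum. Their residues lead to the remaining parameters.

\begin{proposition}
\label{pr:rigid}
Under \textup{(H)}, the tuples $x$ and $x'$ coincide up to the numbering of states and phases.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:spectra}, we may assume that $\kappa'=\kappa$ and that $A'$ has characteristic polynomial $\chi$. Fix a phase $l$ and an eigenvalue $a\neq0$, and write $j=j(l)$ and $j'=j'(l)$. Comparing \eqref{eq:pure} for the two tuples, we find for every $k\geq1$ that
\begin{align}
r_l^k\,\beta_a(j)\prod_{h=1}^{k-1}\chi_j(h\kappa_l)=(r'_l)^k\,\beta'_a(j')\prod_{h=1}^{k-1}\chi'_{j'}(h\kappa_l)\qquad\text{on }S_{ke_l,a}.
\label{eq:residues}
\end{align}
Both sides are regular on $Z$, so this holds at every point of $S_{ke_l,a}$. Let $\mathbb F$ be the algebraic closure of $\Q(A,\kappa)$.

\emph{Step 1: the roots of $\chi'_{j'}$ lie in $\mathbb F$.} Suppose that a root $b'$ does not. Then $(t,\kappa,b')$ are algebraically independent, so their joint image contains the complement of a hypersurface. The linear subspaces $\{a=k\kappa_l,\ b'=h\kappa_l\}$ with integers $0<h<k$ do not all lie in this hypersurface, and $t$ varies freely on each of them. Hence, for some $0<h<k$, there is a point of $Z$ at which $a=k\kappa_l$, $b'=h\kappa_l$ and $A$ is free. At this point the right-hand side of \eqref{eq:residues} is zero, whereas the left-hand side is nonzero by (A2). This is a contradiction.

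\emph{Step 2: $r'_l/r_l$, $A'$ and $\alpha'$ do not depend on $r$.} Let $\delta$ be the partial derivative, in the coordinates $X$, with respect to one of $r_1,\dots,r_L$. It annihilates the elements of $\mathcal B\cap\mathbb F$ and it is tangent to $S_{ke_l,a}$. Put $f=r'_l/r_l$ and $\tilde f=\beta'_a(j')/\beta_a(j)$. By Step~1, logarithmic differentiation of \eqref{eq:residues} gives
\begin{align*}
\frac{a}{\kappa_l}\,\frac{\delta f}{f}+\frac{\delta\tilde f}{\tilde f}=0
\end{align*}
on $S_{ke_l,a}$. The left-hand side is regular and vanishes on infinitely many disjoint hypersurfaces, so it vanishes on $Z$.

Fix all other coordinates, at values for which $a/\kappa_l\notin\Q$. This defines a smooth algebraic curve in $Z$. Taking residues at any point of its smooth completion, we get $(a/\kappa_l)\operatorname{ord}f+\operatorname{ord}\tilde f=0$. Both orders are integers, so both are zero. Hence $f$ and $\tilde f$ are constant on each component of the curve. Such curves cover a dense subset of $Z$, and therefore $\delta f=\delta\tilde f=0$.

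This holds for all $l$ and $a$. Every state of the primed system has a phase, and the ratios of entries of $\beta_a$ lie in $\mathbb F$. So $\delta$ annihilates the ratios of entries of $\beta'_a$. Now \eqref{eq:rebuild} and Step~1 give $\delta A'=0$, and hence $\delta\varpi'=0$. If $\epsilon=0$, then $\delta\beta_a=0$ and thus $\delta\beta'_a=0$. In both cases \eqref{eq:rebuild} gives $\delta\alpha'=0$.

\emph{Step 3: $r'_l=r_l$ and $\chi'_{j'}=\chi_j$.} By Step~2, the expressions \eqref{eq:ck} for both tuples are locally polynomials in $r$, and we may compare the coefficients of $r_l^k$. This gives $\alpha u_{ke_l}=f^k\alpha'u'_{ke_l}$. From now on we work with the original complex numbers. Define $W(\zeta)=\alpha\operatorname{adj}(\zeta-A)e_j$, and define $W'$ in the same way from $\alpha'$, $A'$ and $j'$. Both polynomials have degree $d-1$, and
\begin{align*}
W(k\kappa_l)\prod_{h=1}^{k-1}\chi_j(h\kappa_l)=f^k\,W'(k\kappa_l)\prod_{h=1}^{k-1}\chi'_{j'}(h\kappa_l),\qquad k\geq1.
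\end{align*}
The left-hand side is nonzero, since $\kappa_l$ is transcendental over $\Q(\alpha,A)$. Divide the equation for $k+1$ by the equation for $k$, and put $\psi=W'/W$. We obtain
\begin{align}
f\,\frac{\psi(\zeta+\kappa_l)}{\psi(\zeta)}=\frac{\chi_j(\zeta)}{\chi'_{j'}(\zeta)}
\label{eq:shift}
\end{align}
for infinitely many $\zeta$, and hence identically. Letting $\zeta\to\infty$ gives $f=1$.

We claim that $\psi$ is constant. If $\epsilon=1$, this follows from $W(\zeta)=\varpi_j\chi(\zeta)/\zeta$ and the same formula for $W'$. So let $\epsilon=0$ and let $\zeta_0$ be a root of $W$. The numbers $\alpha_1,\dots,\alpha_d$ are linearly independent over $\mathbb F$. If $\zeta_0$ were in $\mathbb F$, then column $j$ of $\operatorname{adj}(\zeta_0-A)$ would vanish. That would give $\chi(\zeta_0)=\chi_j(\zeta_0)=0$, contradicting (A2). Thus $\zeta_0\notin\mathbb F$.

By Step~1, the right-hand side of \eqref{eq:shift} then has no zeros or poles in $\zeta_0+\kappa_l\mathbb Z$. So $\psi$ has the same order at all these infinitely many points, and this order must be zero. Hence $\psi$ has no finite poles. It is bounded at infinity, so it is constant. Now \eqref{eq:shift} gives $\chi'_{j'}=\chi_j$.

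\emph{Step 4: conclusion.} The diagonal entries of a free matrix are distinct, so the polynomials $\chi_1,\dots,\chi_d$ are distinct, and so are $\chi'_1,\dots,\chi'_d$. By Step~3, two phases belong to one state in $x$ exactly when they do so in $x'$. We may therefore number the states such that $j'(l)=j(l)$ for all $l$. Then \eqref{eq:residues} shows that $\beta'_a(j)=\beta_a(j)$ on infinitely many hypersurfaces, and hence on $Z$. Finally, \eqref{eq:rebuild} gives $A'=A$ and $\alpha'=\alpha$.
\end{proof}

We can now prove the main result. Recall that the units are fixed by \eqref{eq:units}. A \emph{relabeling} is a renumbering of the background states.

\begin{theorem}
\label{thm:main}
Let $\tau$ be a type as described in Section~\ref{sec:model}. There are an integer $N$ and a nonzero polynomial $\Delta$ on $\mathbb R^{D(\tau)}$, depending only on $\tau$, such that the following holds for all types $\tau'$, all $\theta\in\Theta_\tau$ and all $\theta'\in\Theta_{\tau'}$.
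\begin{enumerate}
\item[(i)] Suppose that $\theta$ is generic, and that $\theta'$ is generic or $D(\tau')\leq D(\tau)$. If $c_k(\theta')=c_k(\theta)$ for all $k$, then $(\tau',\theta')$ is a relabeling of $(\tau,\theta)$.
\item[(ii)] Suppose that $\Delta(\theta)\neq0$ and $D(\tau')\leq D(\tau)$. If $c_k(\theta')=c_k(\theta)$ for $k\leq N$, then $(\tau',\theta')$ is a relabeling of $(\tau,\theta)$.
\item[(iii)] Every rational function of $\theta$ over $\Q$ that is invariant under the relabelings preserving $\tau$ is a rational function over $\Q$ of $c_1,\dots,c_N$.
\end{enumerate}
\end{theorem}
\begin{proof}
We start with (iii). Let $\theta$ be generic, with tuple $x$. Let $\mathbb K=\Q(c_1(\theta),c_2(\theta),\dots)$ and let $\Omega$ be the algebraic closure of $\Q(\theta)$ in $\C$. If $\sigma$ is an automorphism of $\Omega$ that fixes $\mathbb K$, then $x$ and $\sigma(x)$ satisfy (H). By Proposition~\ref{pr:rigid} and \eqref{eq:back}, $\sigma(\theta)$ is obtained from $\theta$ by a relabeling that preserves $\tau$. So $\sigma$ fixes the value at $\theta$ of every invariant rational function.

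In an algebraically closed field of characteristic zero, an element fixed by all automorphisms over a subfield belongs to that subfield. Hence all these values lie in $\mathbb K$. As a subfield of $\Q(\theta)$, the field $\mathbb K$ is finitely generated, so it is generated by finitely many of the $c_k(\theta)$. A rational identity over $\Q$ that holds at a generic point holds identically, which proves (iii). Since the group of relabelings is finite, we have also shown that $\Q(\theta)$ is algebraic over $\mathbb K$.

Next we prove (i). The field $\mathbb K$ has transcendence degree $D(\tau)$ and is contained in $\Q(\theta')$. If $D(\tau')\leq D(\tau)$, this forces $\theta'$ to be generic. So $\theta'$ is generic in either case, and the first part of the proof shows that $\Q(\theta')$ is algebraic over $\mathbb K$ as well. The two tuples thus satisfy (H). The claim follows from Proposition~\ref{pr:rigid} and \eqref{eq:back}.

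For (ii), note that only finitely many types $\tau'$ satisfy $D(\tau')\leq D(\tau)$. For each of them, apply Hilbert's basis theorem to the numerators of the functions $c_k(\theta)-c_k(\theta')$. Their denominators do not vanish, by Lemma~\ref{lem:moments}. So we can enlarge $N$ such that equality of the first $N$ moments implies equality of all moments on $\Theta_\tau\times\Theta_{\tau'}$.

Consider the set of $\theta$ that share their first $N$ moments with some such $(\tau',\theta')$ other than a relabeling. By the Tarski--Seidenberg theorem, projections of semialgebraic sets are semialgebraic \cite{BCR}, so this set is semialgebraic. By (i) it contains no generic point, so its interior is empty. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial, which we take as $\Delta$.
\end{proof}

Part (iii) has a direct statistical consequence.

\begin{corollary}
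Suppose that $n$ independent copies of $M$ are observed from a generic queue of known type. Every invariant function as in Theorem~\ref{thm:main}\textup{(iii)} has a strongly consistent estimator that is a rational function of the first $N$ empirical factorial moments. Its error, multiplied by $\sqrt n$, converges in distribution to a centered normal law.
\end{corollary}
\begin{proof}
The denominator of the rational function in (iii) does not vanish at a generic parameter. All moments of $M$ are finite, so the law of large numbers and the delta method apply.
\end{proof}

\section{Examples: features that are identified}
\label{sec:ex1}
We begin with the two models with state-dependent exponential requirements.

\begin{example}
Take the complete graph, $p_i=1$ and $\epsilon=0$. This is the model $(J,\lambda,\kappa,\mu)$ of \cite{JMDW} with a $d$-state Markov background, and $D(\tau)=d^2+2d-2$. No system with exponential requirements and at most $d$ states has more parameters. So, outside a hypersurface, the law of $M$ determines $(Q,\lambda,\kappa,\mu)$ among all these systems. In particular, it separates the effect of $\kappa$ from the effect of $\mu$, although in a frozen environment only the product $\kappa_i\mu_i$ would matter.

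With $\epsilon=1$ we obtain the same statement within Model~II, where $D(\tau)=d^2+d-1$. For $d=2$ the first resonances can be seen directly. Writing $q=q_1+q_2$, we get from \eqref{eq:phi} that
\begin{align*}
c_2-\tfrac12c_1^2=\pi_1\pi_2\sum_{i,j=1}^2\frac{(-1)^{i+j}\lambda_i\lambda_j}{(\kappa_i+\kappa_j)(\kappa_j+q)}.
\end{align*}
The nonzero eigenvalue of $A$ is $-q$, and the poles at $\kappa_j=-q$ first appear in the second moment, as Lemma~\ref{lem:poles} predicts.
\end{example}

\begin{example}
Take a generic queue and replace one or more requirement distributions by different ones of no larger order, for instance with the same means. Without modulation, keeping the mean would leave the law of $M$ unchanged. Here the new system has no more parameters than the old one. It is not a relabeling, since the arrival rates are distinct. By Theorem~\ref{thm:main}(i), the law of $M$ changes. Two background states are enough for this.
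\end{example}

\begin{example}
Take a generic queue on the complete graph with $d\geq3$, and replace $J$ by its time reversal. The type, the distribution $\pi$ and the mean holding times stay the same. The generator changes, because $q_{12}q_{23}q_{31}\neq q_{13}q_{32}q_{21}$. As in the previous example, the two stationary distributions of $M$ differ. The direction of time in the environment is thus visible in data that contain no time ordering.
\end{example}

\section{Examples: features that are lost}
\label{sec:ex2}
The first example shows that the stationary distribution cannot be replaced by an LDP, however the time scale of the background process is chosen.

\begin{example}
Take a generic queue with modulated work rates. Choose other positive work rates $\mu'_i$ with sum $d$, keep the requirement distributions, and put
\begin{align*}
q'_{ij}=q_{ij}\,\mu'_i/\mu_i,\qquad\lambda'_i=\lambda_i\,\mu'_i/\mu_i.
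\end{align*}
Then $\pi'_i\propto\pi_i\mu_i/\mu'_i$, so \eqref{eq:reduced} gives $A'=A$ and $g'=g$. Only the initial distribution of $Y$ has changed.

Now multiply the arrival rates of both systems by $n$ and their generators by any $s_n>0$. Denote the stationary numbers of jobs by $M_n$ and $M'_n$. Conditioning on $Y(0)$ shows that
\begin{align*}
\min_i\frac{\pi'_i}{\pi_i}\;\mathbb P(M_n\in B)\leq\mathbb P(M'_n\in B)\leq\max_i\frac{\pi'_i}{\pi_i}\;\mathbb P(M_n\in B)
\end{align*}
for all $n$ and all sets $B$. So $M_n/n$ and $M'_n/n$ satisfy exactly the same LDPs, at any speed. Nevertheless, Theorem~\ref{thm:main}(i) shows that $M$ and $M'$ have different distributions.
\end{example}

The remaining two examples show that both restrictions in Theorem~\ref{thm:main}(ii) are needed.

\begin{example}
If neither $\lambda_i/\mu_i$ nor $\overline F_i$ depends on $i$, then $\phi$ is deterministic. In that case $M$ has a Poisson distribution that does not depend on $Q$. So an exceptional set of parameters cannot be avoided in general.
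\end{example}

\begin{example}
\label{ex:larger}
Take any queue with exponential requirements, so that $g_i(w)=r_ie^{-\kappa_iw}$. Choose $b>\max_i\kappa_i$ and put
\begin{align*}
g'_i(w)=g_i(w)+s\,\bigl(e^{-bw}-2e^{-2bw}\bigr).
\end{align*}
For small $s>0$ these functions decrease to zero. By \eqref{eq:back}, they define a queue with the same $Q$ and $\mu$ and with requirement distributions of order three. The added term is common to all states and has integral zero, so $\phi$ is unchanged. Hence even a generic queue can be imitated by a larger, nongeneric one.
\end{example}

\section{Discussion and concluding remarks}
\label{sec:disc}
Within the class of Section~\ref{sec:model}, a generic queue is the unique explanation of its stationary distribution with the fewest parameters. The proof rests on two properties of the moments. Their poles form a family of hyperplanes that is rich enough to be rigid, and the residues for a single phase factor into principal minors of the background generator.

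The second property uses that each phase belongs to one state. When several states share their phases, the matrices $E_l$ have higher rank and the proof does not apply. Example~\ref{ex:larger} raises a related nonparametric question: is adding a common function with integral zero to all $g_i$ the only generic ambiguity for a given number of states?

The argument gives no bound on $N$ and no formula for $\Delta$, and it says nothing about numerical conditioning. These would be needed for practical estimation. Finally, we have not treated the transient distribution at a single finite time, which is the object studied in \cite{JMDW}. Its moments are not rational in the parameters, so another idea is required.

\appendix
\section{Stationary number of jobs in the system}
\label{app:moments}
The following lemma combines the mixed Poisson representation of \cite{Dauria,JMDW} with a standard time change.

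\begin{lemma}
\label{lem:moments}
The variable $M$ has a Poisson distribution with the bounded random parameter \eqref{eq:phi}. With $G(w)=\operatorname{diag}(g_1(w),\dots,g_d(w))$, we have
\begin{align}
c_k=\int_{0<w_1<\dots<w_k}\alpha e^{Aw_1}G(w_1)e^{A(w_2-w_1)}G(w_2)\cdots e^{A(w_k-w_{k-1})}G(w_k)\one\,\dd w.
\label{eq:integral}
\end{align}
This formula defines $c_k$ on all of $\Theta_\tau$, as a quotient of polynomials in $\theta$ over $\Q$ whose denominator has no zeros in $\Theta_\tau$. For generic $\theta$ it reduces to \eqref{eq:ck}.
\end{lemma}
\begin{proof}
Given $J$, the jobs that are present at time $0$ form an independent thinning of the arrival process. Their number is Poisson with mean
\begin{align*}
\int_0^\infty\lambda_{J(-s)}\,\overline F_{J(-s)}\Bigl(\int_0^s\mu_{J(-v)}\,\dd v\Bigr)\,\dd s.
\end{align*}
The reversed chain has transition rates $\pi_jq_{ji}/\pi_i$ and starts from $\pi$. Using $w=\int_0^s\mu_{J(-v)}\,\dd v$ as its clock divides row $i$ of its generator by $\mu_i$. This gives \eqref{eq:phi}, and $\phi\leq\int_0^\infty\max_ig_i(w)\,\dd w<\infty$. Since $c_k=\mathbb E\phi^k/k!$, the Markov property gives \eqref{eq:integral}.

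Let $T$ be the block diagonal matrix formed by the companion matrices of the denominators in \eqref{eq:transform}. Each $g_i(w)$ is a linear combination of entries of $e^{Tw}$, with coefficients that are polynomials in $\lambda_i/\mu_i$ and the coefficients in \eqref{eq:transform}. Substitute $v_h=w_h-w_{h-1}$ in \eqref{eq:integral}, with $w_0=0$. The integrand becomes a finite sum of products over $h$. Factor $h$ is an entry of $e^{C_hv_h}$, where $C_h$ is the Kronecker sum of $A$ and $k-h+1$ copies of $T$. All eigenvalues of $C_h$ have negative real part, so this factor integrates to an entry of $-C_h^{-1}$. The entries of $\alpha$ and $A$ are rational in $\theta$, with nonvanishing denominators. This proves the claim about rationality.

For generic $\theta$ we have $G(w)=\sum_lr_le^{-\kappa_lw}E_l$. The same substitution gives
\begin{align*}
c_k=\sum_{l_1,\dots,l_k}r_{l_1}\cdots r_{l_k}\,\alpha R(\kappa_{l_1}+\dots+\kappa_{l_k})E_{l_1}R(\kappa_{l_2}+\dots+\kappa_{l_k})E_{l_2}\cdots R(\kappa_{l_k})E_{l_k}\one.
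\end{align*}
Collecting equal monomials in $r$ yields \eqref{eq:ck}.
\end{proof}

\section{Properties of free generators}
\label{app:free}
A polynomial identity over $\Q$ that holds for a free matrix holds for all matrices with zero row sums that are supported on the same graph. We may therefore treat the entries on the edges as indeterminates. Recall that an irreducible generator has a simple eigenvalue $0$ and that its proper principal submatrices are nonsingular. Free matrices inherit both properties.

\begin{lemma}
\label{lem:free}
A free matrix on a strongly connected graph with $d\geq2$ vertices satisfies \textup{(A1)}, \textup{(A2)} and \textup{(A3)}.
\end{lemma}
\begin{proof}
Choose a spanning tree directed towards a root and set the entries on all other edges to zero. The resulting matrix is triangular in a suitable order, and $d-1$ of its diagonal entries are arbitrary. So the $d-1$ non-leading coefficients of $\chi(\zeta)/\zeta$ satisfy no polynomial relation. This proves (A1).

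We next show that $\chi(\zeta)/\zeta$ is irreducible over $\Q(A)$. Otherwise, by Gauss's lemma, it is a product $f_1f_2$ of polynomials in $\zeta$ and the entries, monic in $\zeta$ of positive degrees $d_1$ and $d_2$. Both factors are homogeneous, since their product is. The product has degree one in the entries of each row, so each row occurs in exactly one factor. This splits the states into sets $U_1$ and $U_2$. Neither is empty, since otherwise a factor would be a power of $\zeta$ and the eigenvalue $0$ would not be simple.

Let $A_{U_1}$ be the principal submatrix on $U_1$. Setting the rows in $U_2$ to zero gives
\begin{align*}
\zeta^{d_2}f_1=\zeta^{|U_2|-1}\det(\zeta-A_{U_1}).
\end{align*}
The determinant is not divisible by $\zeta$, so $d_1\geq|U_1|$. Likewise $d_2\geq|U_2|$. This contradicts $d_1+d_2=d-1$.

For (A2), note first that $\chi_j(0)\neq0$. Suppose that $\chi_j(\vartheta a)=0$ with $\vartheta a\neq0$. Irreducibility then gives $\chi_j(\vartheta\zeta)=\vartheta^{d-1}\chi(\zeta)/\zeta$. This is impossible, because row $j$ occurs only on the right-hand side.

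For (A3), suppose that $\chi_j(a)/\dot\chi(a)=\varpi_j$ for one nonzero eigenvalue. The nonzero eigenvalues are conjugate over $\Q(A)$, so this holds for all of them. Since $\sum_aP_a(j,j)=1$, we get the identity $\varpi_j=1/d$. But for a generator with positive rates, $\varpi_j$ tends to $1$ when row $j$ is scaled down to zero.
\end{proof}

\section{Maps that preserve lines}
\label{app:lines}
The last lemma is a local form of the classical fundamental theorem of projective geometry. We include a proof for completeness.

\begin{lemma}
\label{lem:lines}
Let $\eta$ be a holomorphic submersion from a ball in $\C^n$ to $\C^L$, where $L\geq2$. Suppose that $\dd^2\eta(v,v)$ is a multiple of $\dd\eta(v)$ at every point and for every $v$. Then there is a nonzero affine function $\rho$ such that $\rho\eta$ is affine.
\end{lemma}
\begin{proof}
Write $T=\dd\eta$, with components $T_1,\dots,T_L$. These are linearly independent linear forms, and
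\begin{align*}
\dd^2\eta_l(v,v)\,T_1v=\dd^2\eta_1(v,v)\,T_lv.
\end{align*}
Unique factorization gives $\dd^2\eta(v,v)=2\omega(v)Tv$ for a linear form $\omega$, which depends holomorphically on the point. By polarization,
\begin{align}
\dd^2\eta(u,v)=\omega(u)Tv+\omega(v)Tu.
\label{eq:projective}
\end{align}
Put $\Sigma(w,u)=\partial_w\omega(u)-\omega(w)\omega(u)$. Differentiating \eqref{eq:projective} in direction $w$ gives
\begin{align*}
\dd^3\eta(w,u,v)={}&\Sigma(w,u)Tv+\Sigma(w,v)Tu\\
&+2\bigl[\omega(w)\omega(u)Tv+\omega(w)\omega(v)Tu+\omega(u)\omega(v)Tw\bigr].
\end{align*}
Comparing the arguments $(w,v,v)$ and $(v,w,v)$, we find
\begin{align*}
2\Sigma(w,v)Tv=\Sigma(v,w)Tv+\Sigma(v,v)Tw.
\end{align*}
The vectors $Tv$ and $Tw$ are independent for a dense set of pairs. So $2\Sigma(w,v)=\Sigma(v,w)$ for all $v$ and $w$, which forces $\Sigma=0$.

In particular $\omega$ is closed, so $\omega=-\dd\rho/\rho$ for a holomorphic function $\rho$ without zeros. Then $\dd^2\rho=-\rho\Sigma=0$, and \eqref{eq:projective} gives $\dd^2(\rho\eta)=0$.
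\end{proof}

\end{document}
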